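# TWO FILL DISTANCES OR FEWER? MINIMAX THRESHOLDS FOR MANIFOLD CLUSTERING UNDER VOLUME GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Manifold components can be told apart when their offset $\Delta$ is large compared with the fill distance $h$ of the sample. We ask how large, assuming only that small balls on each component have mass between $\underline c r^d$ and $\overline c r^d$, with $d\ge2$. Our results are asymptotic in the sample size and uniform over this class, which has no common lower bound on reach. A spanning-tree rule with no parameters recovers the components whenever $\Delta/h>2+\varepsilon$. If $\kappa=\overline c/\underline c$ exceeds a constant depending on $d$, no procedure can decide between one cluster and two at ratio $2-\varepsilon$. Tighter volume growth lowers the threshold. In units of the worst-case fill distance, it is $\sqrt{4-\kappa^{-2/d}}+O(\log d/d)$ for large $d$, $\kappa\ge d^7$ and unrestricted ambient dimension. In the same units, for fixed $d$ and large $\kappa$, it is $2$ when $d=2$ and $2-\Theta(\kappa^{-2/(d-2)})$ when $d\ge3$. The same rule attains all of these upper bounds.

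## 1 INTRODUCTION

A gap in a point cloud may separate two objects, or it may be a place where one object happened not to be sampled. The paper *One Cluster or Two? A Manifold-Based Approach*, which we call the MBC paper, studies this ambiguity through the ratio $\Delta/h$; see Kinger et al. (2026) for a later version. Its Theorem 3.3 shows that a $k$-nearest-neighbor graph has no edges between components above a ratio $\overline C$, and gives a probability bound for such edges below a ratio $\underline C$. These constants use the geometry only through $d$ and the volume-growth bounds. With $M=(\overline c/\underline c)^{1/d}$, they scale as $M$ and $1/M$.

That theorem describes one graph. It leaves open how much of the range between its constants is ambiguous for every method. We therefore ask: *given only two-sided volume growth, what is the smallest ratio at which one cluster can be told from two?* Our contributions are the following.

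1. **Minimax thresholds.** The answer is at most $2$, and equals $2$ when $\kappa$ is large. Relative to the worst-case fill distance it approaches $\sqrt{4-M^{-2}}$ in high dimension, for $\kappa\ge d^7$ (Theorem 3.2). Below these values, knowing that there are two clusters does not prevent a constant fraction of labeling errors.

2. **A rule with no parameters.** On any connected set with two-sided volume growth, the $\lceil\log\log n\rceil$ longest edges of the random minimum spanning tree are asymptotically equal. As a result, single linkage can be tuned from the data with no first-order loss in separation (Theorem 4.1).

3. **Extremal manifolds.** We construct smooth closed manifolds that can be cut at $n^{1-o(1)}$ places without a detectable change in the sample and without violating the volume bounds (Section 5).

## 2 BACKGROUND

*Separation lower bounds.* The closest work is Arias-Castro (2011), whose surfaces are also constrained only by volume growth. He shows that $\Delta\gg(\log n/n)^{1/d}$ suffices, and that order $n^{-1/d}$ is needed to avoid a single mistake. He obtains a constant fraction of mistakes for $d=1$, and for $d=2$ with a logarithmic loss, and leaves higher dimensions open. For large $\kappa$, our hypersurfaces give such a bound at the matching rate in every $d\ge2$. The device of hiding one deleted region among many is taken from Balakrishnan et al. (2013), who delete one of many disjoint spheres. Here the deletion must split a connected manifold into two large regular parts.

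*Longest spanning-tree edges.* Kozma et al. (2010) show that the longest edge has order $(\log n/n)^{1/d}$ under two-sided volume growth. Limiting constants are known for smooth domains and polytopes (Penrose, 1999; Penrose et al., 2024); the latter paper also gives bounds in metric spaces under further regularity conditions. We bound the constant using volume growth alone. Chaudhuri et al. (2014) improve a factor $2$ to $\sqrt2$ for robust single linkage by means of Euclidean half-balls, which are unavailable in our class.

*The role of reach.* With a fixed lower bound on reach, local linear fits succeed at offsets of order about $h^2$ (Arias-Castro et al., 2011). Our examples vary with $n$ and have reach tending to zero. They limit guarantees whose constants do not depend on reach, as in the MBC paper.

## 3 MINIMAX SEPARATION CRITERION

Fix $d\ge2$, $0<\underline c\le\overline c$ and $r_*>0$ with $\underline c r_*^d\le1/4$. Put $\kappa=\overline c/\underline c$ and $M=\kappa^{1/d}$. Balls are closed and Euclidean.

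Let $\mathcal P$ consist of the probability measures $P$, in any $\mathbb R^D$, supported on finitely many disjoint compact connected $C^2$ submanifolds $\mathcal M_1,\dots,\mathcal M_K$ of dimension $d$. On each component, $P$ is a multiple of surface measure and
$$\underline c\,r^d\le P(\mathcal M_i\cap B(x,r))\le\overline c\,r^d\qquad(x\in\mathcal M_i,\ 0<r\le r_*).\tag{1}$$
Unlike the MBC paper, we include the mixture weights in (1). Note that $K\le1/(\underline c r_*^d)$.

Let $S$ be an i.i.d. sample of size $n$ and $S_i=S\cap\mathcal M_i$. The offset $\Delta$ is the least distance between two components, with $\Delta=\infty$ if $K=1$. The realized and nominal fill distances are
$$h=\max_i\sup_{x\in\mathcal M_i}\operatorname{dist}(x,S_i),\qquad h_n=\Big(\frac{\log n}{\underline c\,n}\Big)^{1/d}.$$
"With high probability" (w.h.p.) means with probability tending to one uniformly over $\mathcal P$. Lemma A.1 shows that $(1-o(1))h_n/M\le h\le(1+o(1))h_n$ w.h.p., so $h_n$ is the worst-case fill distance guaranteed by (1).

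**Definition 3.1** (Thresholds). Let $\rho^{\rm fill}$ be the infimum of the numbers $\rho$ for which some procedure satisfies
$$\sup_{P\in\mathcal P}P^n\big(\text{the output is not }\{S_1,\dots,S_K\}\text{, and }\Delta>\rho h\big)\to0 .$$
Define $\rho^{\rm nom}$ in the same way with $h_n$ in place of $h$. The procedure may know $d,\underline c,\overline c,r_*$.

### 3.1 THE THRESHOLD THEOREM

**Theorem 3.2** (Minimax thresholds). *There are absolute constants $d_0,C$ and constants $\kappa_0(d),c_d,C_d>0$ such that the following hold.*

*(i) For every $\kappa$, $\rho^{\rm nom}\le\rho^{\rm fill}\le2$. If $\kappa\ge\kappa_0(d)$, then $\rho^{\rm fill}=2$.*

*(ii) Let $\kappa\ge\kappa_0(d)$. If $d=2$, then $\rho^{\rm nom}=2$. If $d\ge3$, then*
$$2-C_d\,\kappa^{-2/(d-2)}\le\rho^{\rm nom}\le2-c_d\,\kappa^{-2/(d-2)}.$$

*(iii) If $d\ge d_0$ and $\kappa\ge d^7$, then*
$$\Big|\rho^{\rm nom}-\sqrt{4-M^{-2}}\Big|\le C\,\frac{\log d}{d}.$$
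*If $d\to\infty$ with $d^7\le\kappa\le e^{o(d)}$, both thresholds tend to $\sqrt3$.*

***Attainment.*** *Algorithm 1 attains every upper bound.*

***Failure below the threshold.*** *For each $\rho$ below one of the lower bounds, there are families in $\mathcal P$ that satisfy the corresponding offset condition with probability tending to one, and on which:*

*(a) every test of $K=1$ against $K=2$ has worst-case error probabilities summing to $1-o(1)$;*

*(b) every two-label procedure, told that $K=2$, mislabels at least $1/7$ of the sample with worst-case probability at least $1/2-o(1)$.*

*Remark 3.3* (Scope). The upper bounds use only (1), compactness and connectedness. The lower bounds in (i) and (ii) use smooth hypersurfaces in $\mathbb R^{d+1}$. In (iii), $D$ may grow with $n$, and the limit in $n$ is taken before the limit in $d$.

### 3.2 THE LONGEST GAP INSIDE A COMPONENT

For a finite set $Y$, let $\ell_1(Y)\ge\ell_2(Y)\ge\cdots$ be the edge lengths of its minimum spanning tree, padded with zeros. Put $\ell^*=\max_i\ell_1(S_i)$. Connectedness gives $\ell^*\le2h$. The upper volume bound improves this estimate.

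**Proposition 3.4** (Longest edge). *For every $\varepsilon>0$, w.h.p. $\ell^*\le(\beta+\varepsilon)h_n$, where*
$$\beta^2=\inf_{t>0}\Big\{4(1+t)^{2/d}-\frac{d}{d+2}\Big(\frac{t}{2\kappa}\Big)^{2/d}\Big\}.$$

**Proof sketch.** Split $S_i$ at its longest edge. By connectedness, some ball of radius about $h_n$ holds substantial mass from both sides. The two sides could be $2h_n$ apart only by concentrating at antipodal points. The upper bound in (1) forces each side to spread over a distance of about $h_n/M$, and this spread is subtracted from the squared gap. See Appendix A.2.

## 4 CLUSTERING WITHOUT A SCALE PARAMETER

Cutting long spanning-tree edges is classical (Zahn, 1971). An oracle would keep exactly the edges of length at most $\ell^*$, and would succeed when $\Delta>\ell^*$. The following rule estimates $\ell^*$ without knowing $d$, $K$ or the constants in (1).

---

**Algorithm 1** Self-calibrated single linkage

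**Require:** the sample $S$

1: Compute the Euclidean minimum spanning tree of $S$; set $J\leftarrow\lceil\log\log n\rceil$
2: Delete all edges longer than $(1+1/J)\,\ell_J(S)$
3: Return the connected components

---

**Theorem 4.1** (Matching the oracle). *W.h.p., $\ell_1(S_i)\le(1+1/J)\,\ell_J(S_i)$ for every $i$. Consequently,*
$$\sup_{P\in\mathcal P}P^n\big(\text{Algorithm 1 errs, and }\Delta>(1+1/J)\ell^*\big)\to0 .$$

**Proof sketch.** A sampling gap arises from an empty region. Filling one small cell of that region makes the configuration much more likely. If the gap is exceptionally long, the filled cell can almost be identified from the new configuration, so few configurations have the same image. Exceptional gaps are therefore unlikely. This is a form of the insertion argument used in percolation. See Appendix A.3.

## 5 EXTREMAL EXAMPLES

Both examples are chains of beads joined by necks. Each neck has mass just below $\log n/n$, so polynomially many necks receive no samples. Deleting one neck disconnects the manifold but hardly changes the law of the data. The difficulty is to make the resulting offset large while keeping (1) at every scale.

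**A necklace in $\mathbb R^{d+1}$.** The beads are spheres placed along a discrete Hilbert curve. Each neck consists of two thin ellipsoids, tangent to each other and to the beads. A ball whose diameter spans the neck contains all of the neck's mass, and no ball of that radius has less mass. This gives the ratio $2$ (Appendix A.5).

**A folded helix.** For nearly uniform volume growth we start from a curve whose chords have length about $|t-t'|^{1/d}$, in the spirit of the screw lines of von Neumann & Schoenberg (1941) and the embeddings of Assouad (1983). At each neck we reflect and stretch one coordinate, and then we thicken the curve by a projective space. This gives $\sqrt{4-M^{-2}}$ (Appendix A.6).

## 6 DISCUSSION

For large $M$, the part of the range $(\underline C,\overline C)$ above $2$ is not intrinsically ambiguous, since Algorithm 1 resolves it. Below the thresholds, some ambiguity is unavoidable. By Lemma A.3, a bracket for $K$ with coverage $1-\alpha$ on our examples must contain both $1$ and $2$ with probability at least $1-2\alpha-o(1)$ on the connected example.

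**Limitations.** We do not determine the thresholds for small $\kappa$ in fixed dimension, or $\rho^{\rm fill}$ for intermediate $M$. The constants $d_0$ and $\kappa_0(d)$ are not explicit. The samples are noiseless. Algorithm 1 returns at most $\lceil\log\log n\rceil$ clusters, so it shows what is asymptotically attainable and is not proposed for small samples.

## 7 CONCLUSION

Under two-sided volume growth alone, an offset above twice the fill distance suffices asymptotically for clustering, and the factor cannot be reduced when $\kappa$ is large. Nearly uniform volume growth reduces it to $\sqrt3$ in high dimension, in the range $d^7\le\kappa\le e^{o(d)}$. Neither guarantee requires a tuning parameter.

# A APPENDIX

## A.1 NOTATION AND FILL-DISTANCE BOUNDS

In A.1–A.3 we fix one component $\mathcal M_i$, which suffices because $K$ is bounded. Write $h_i$ for its fill distance. Measure lengths in units of $h_n$ and mass by $\nu=(n/\log n)P|_{\mathcal M_i}$. Then
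$$r^d\le\nu(B(x,r))\le\kappa r^d\qquad(x\in\mathcal M_i,\ r\le r_*/h_n),$$
and the total mass has order $n/\log n$. A set of mass $m$ is empty of samples with probability at most $n^{-m}$. For bounded $m$ this probability is $n^{-m-o(1)}$.

**Cells.** For $0<\eta\le1$, take a maximal set $Z\subset\mathcal M_i$ with pairwise distances greater than $\eta$, and let $Q_z$ be its Voronoi cells in $\mathcal M_i$. Each $Q_z$ lies in $B(z,\eta)$ and has mass at least $(\eta/2)^d$. Hence $|Z|\le(2/\eta)^dn$, and a ball of bounded radius $R$ centered on $\mathcal M_i$ contains at most $\kappa(1+2R/\eta)^d$ points of $Z$.

**Lemma A.1.** *Fix $\varepsilon\in(0,1)$. The following hold w.h.p.*

*(a) If $R$ is deterministic and all balls of radius $R$ centered on $\mathcal M_i$ have mass at least $1+\varepsilon$, then $h_i\le R+\varepsilon$. In particular, $h_i\le1+2\varepsilon$.*

*(b) $h_i\ge(1-\varepsilon)/M$.*

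*(c) $1/(3M)\le\ell_1(S_i)\le2h_i$.*

*Proof.* For (a), take $\eta=\varepsilon$ and a union bound over the balls $B(z,R)$, $z\in Z$.

For (b), choose order $n/\log n$ centers more than $2$ apart. The balls of radius $(1-\varepsilon)/M$ about them are disjoint and have mass at most $1-\varepsilon$. The expected number of empty balls tends to infinity. Emptiness events of disjoint sets are pairwise negatively correlated, since $1-p-q\le(1-p)(1-q)$. By Chebyshev's inequality, the number of empty balls is w.h.p. at least half its mean.

For (c), apply the same argument to the shells $B(z,r)\setminus B(z,r/3)$ with $r=1/(2M)$. The expected number of entirely empty balls $B(z,r)$ is at most $n^{-(r/3)^d}$ times the expected number of empty shells. So w.h.p. at least two empty shells surround occupied cores, and $\ell_1(S_i)\ge2r/3$. Finally, the balls of radius $h_i$ about $S_i$ cover a connected set, so their intersection graph is connected. ∎

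## A.2 PROOF OF PROPOSITION 3.4

Fix $t>0$ and a small $\eta>0$, and put $R=(1+t+\eta)^{1/d}$. There are $O(n)$ unions of cells whose centers all lie in one ball $B(z,R+2\eta)$, $z\in Z$. A union bound shows that w.h.p., for every $x\in\mathcal M_i$, the empty cells meeting $B(x,R)$ have total mass at most $1+\eta$.

Split $S_i=S'\sqcup S''$ with $\operatorname{dist}(S',S'')=\ell:=\ell_1(S_i)$. Let $A'$ and $A''$ be the points of $\mathcal M_i$ within $2\eta$ of $S'$ and $S''$. They cover the occupied cells, so
$$\nu(A'\cap B(x,R))+\nu(A''\cap B(x,R))\ge t\qquad(x\in\mathcal M_i).$$
The sets of $x$ at which the first term, respectively the second, is at least $t/2$ are closed and cover $\mathcal M_i$. Suppose $\ell>R+2\eta$. Then they contain $S'$ and $S''$, respectively. By connectedness they share a point, which we take as the origin.

Let $X,X'$ be drawn from $\nu$ conditioned on $A'\cap B(0,R)$, and $Y,Y'$ from $\nu$ conditioned on $A''\cap B(0,R)$, all independently. With $\alpha=(t/2\kappa)^{1/d}$ we have $\Pr(|X-X'|\le r)\le(r/\alpha)^d$. Therefore
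$$\mathbb E|X-X'|^2\ge\frac{d}{d+2}\alpha^2,\qquad|\mathbb EX|^2=\mathbb E|X|^2-\tfrac12\mathbb E|X-X'|^2\le R^2-\frac{d\,\alpha^2}{2(d+2)},$$
and likewise for $Y$. For small $\eta$ we have $\ell>4\eta$, so
$$(\ell-4\eta)^2\le\mathbb E|X-Y|^2\le2R^2+|\mathbb EX|^2+|\mathbb EY|^2\le4R^2-\frac{d}{d+2}\alpha^2 .$$
The right side is at least $3R^2$, so the case $\ell\le R+2\eta$ satisfies the resulting bound on $\ell$ as well. Choose $t$ near the infimum and then $\eta$ small. ∎

## A.3 PROOF OF THEOREM 4.1

The graph joining points of $Y$ at distance at most $r$ has at most $J$ components if and only if $\ell_J(Y)\le r$.

Use cells with $\eta=J^{-2}$, and let $\omega\subset Z$ be the set of centers of occupied cells. Moving each sample to its center changes distances by at most $2\eta$. Hence $|\ell_j(S_i)-\ell_j(\omega)|\le2\eta$ for all $j$.

Call centers adjacent if they are within $2\eta$. This graph on $Z$ is connected, and its closed neighborhoods have size at most $\Lambda=5^d\kappa$. Put $k_0=\lceil2(2/\eta)^d\rceil$. There are at most $|Z|\Lambda^{k_0}=n^{1+o(1)}$ self-avoiding paths with $k_0$ vertices, and the cells of each have total mass at least $2$. So w.h.p. no such path avoids $\omega$.

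Call a pattern $\omega$ *bad* if no such path avoids it and $\ell_1(\omega)>\ell_J(\omega)+4\eta$. We show that bad patterns have total probability $o(1)$.

**Filling one cell.** For a bad $\omega$, put $r=\max\{\ell_J(\omega),2\eta\}$ and fix a split $\omega=\omega'\sqcup\omega''$ at distance $\ell_1(\omega)>r+2\eta$. Call $z\in\omega''$ *exposed* if some path from $\omega'$ to $z$ has all interior vertices outside $\omega$. Exposed vertices exist because $Z$ is connected.

Let $z^*$ be the first exposed vertex in a fixed ordering of $Z$. Choose a self-avoiding path witnessing this, and let $y$ be its second vertex. Since $\omega'$ and $\omega''$ are not adjacent, $y\notin\omega$. Set $\omega^+=\omega\cup\{y\}$.

**Counting preimages.** Since $y$ is within $2\eta\le r$ of $\omega'$, we have
$$\ell_J(\omega^+)\le r<\operatorname{dist}(\omega'\cup\{y\},\omega'').$$
Thus $\omega''$ is a union of components of $\omega^+$ at radius $\ell_J(\omega^+)$. Given $\omega^+$, there are at most $2^J$ choices for $\omega''$.

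The exposed vertices for the split $(\omega'\cup\{y\},\omega'')$ are the same as for $(\omega',\omega'')$. Indeed, a path through $y$ can be started at $y$, and a path starting at $y$ can be extended one step backward. So $\omega^+$ and $\omega''$ determine $z^*$. The vertex $y$ is within $k_0$ steps of $z^*$. Hence the map $\omega\mapsto\omega^+$ is at most $2^J\Lambda^{k_0}$-to-one.

**Comparing probabilities.** Keep the cells fixed, and let $\pi_m$ be the law of the pattern produced by $m$ draws. Put $k=\lfloor(\eta/2)^d(\log n)/e\rfloor$. Choosing which $k$ draws fall in $Q_y$ gives
$$\pi_{n+k}(\omega^+)\ge\binom{n+k}{k}P(Q_y)^k\,\pi_n(\omega)\ge\Big(\frac{nP(Q_y)}k\Big)^k\pi_n(\omega)\ge e^k\pi_n(\omega).$$
Summing over bad patterns,
$$\pi_n(\text{bad})\le2^J\Lambda^{k_0}e^{-k}=\exp\big(O(J^{2d})-\Omega(J^{-2d}\log n)\big)\to0 .$$

Thus w.h.p. $\ell_1(S_i)\le\ell_J(S_i)+8J^{-2}$. Since $\ell_1(S_i)\ge1/(3M)$, the first assertion follows for large $n$.

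If $\Delta>\ell^*$, the spanning tree of $S$ consists of spanning trees of the $S_i$ and $K-1$ edges of length at least $\Delta$. For $J\ge K$ this gives $\max_i\ell_J(S_i)\le\ell_J(S)\le\ell^*$. The cutoff of Algorithm 1 then lies in $[\ell^*,(1+1/J)\ell^*]$, which proves the second assertion. ∎

**Upper bounds in Theorem 3.2.** Theorem 4.1, Proposition 3.4 and Lemma A.1 give
$$\rho^{\rm nom}\le\beta,\qquad\rho^{\rm nom}\le\rho^{\rm fill}\le\min\{2,M\beta\}.$$
Taking $t=1$ gives $\beta^2\le4-M^{-2}+O(1/d)$. For $d\ge3$, use $(1+t)^{2/d}\le1+t$ and take $t=c\,\kappa^{-2/(d-2)}$ with $c=c(d)$ small. This gives $\beta\le2-c_d\kappa^{-2/(d-2)}$.

## A.4 FROM CHAINS TO LOWER BOUNDS

**Definition A.2.** A *chain with parameters $(a,b,m,g)$* consists of a number $W>0$ and, for each large $N$, smooth closed $d$-manifolds $\mathcal N_0$ and $\mathcal N_j$ ($0.3N\le j\le0.7N$) in a common Euclidean space. They carry multiples $\nu_0,\nu_j$ of surface measure, with the following properties.

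- **(C1)** $\mathcal N_0$ is connected and is partitioned into the ordered pieces bead $1$, neck $U_1$, bead $2$, …, neck $U_{N-1}$, bead $N$. Each neck has mass at most $m$. The pieces up to bead $j$ have mass $Wj+o(N)$, uniformly in $j\le N$.
- **(C2)** $\mathcal N_j$ has two components at distance at least $g$. Up to total variation $1/N$, their measures are the restrictions of $\nu_0$ to the pieces before and after $U_j$.
- **(C3)** Every component $\mathcal K$ of these manifolds, with its measure $\nu$, satisfies $\min\{ar^d,\nu(\mathcal K)\}\le\nu(\mathcal K\cap B(x,r))\le br^d$ for all $x\in\mathcal K$ and $r>0$.

**Lemma A.3.** *Suppose a chain has $b/a<\kappa$, and fix $\varepsilon\in(0,1)$. Take $N=\lfloor mn/((1-\varepsilon)W\log n)\rfloor$. Normalizing the measures and dilating by a suitable factor*
$$s_n\sim\big((1-\varepsilon)a/m\big)^{1/d}h_n$$
*gives $P_0,P_j\in\mathcal P$ for large $n$. For any set $\mathcal J$ of $\Omega(N)$ admissible indices, the average of $P_j^n$ over $\mathcal J$ is within $o(1)$ of $P_0^n$ in total variation. Conclusions (a) and (b) of Theorem 3.2 hold for this family. In particular,*
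$$\rho^{\rm nom}\ge g\,(a/m)^{1/d}.$$

*Proof.* All total masses are $(1+o(1))WN$. Let $W^*$ be the largest, and set $s_n^d=a/(\underline cW^*)$. Each component has probability at least $0.3-o(1)>\underline cr_*^d$. So (C3) and $b/a<\kappa$ imply (1).

By (C2), replacing $P_j$ by $P_0(\,\cdot\mid U_j^c)$ changes its $n$-fold product by $O(n/N^2)=o(1)$. After this replacement, the likelihood ratio is
$$L_j=(1-p_j)^{-n}\mathbf 1\{S\cap U_j=\emptyset\},\qquad p_j=P_0(U_j)\le(1-\varepsilon+o(1))\frac{\log n}{n}.$$
The necks are disjoint, so $\mathbb E_0L_jL_k\le1$ for $j\ne k$. The $\chi^2$-divergence of the average from $P_0^n$ is therefore at most $|\mathcal J|^{-1}\max_j(1-p_j)^{-n}\le n^{-\varepsilon+o(1)}$. This proves the total variation claim and (a).

For (b), use the index ranges $[0.3N,0.35N]$ and $[0.65N,0.7N]$. Let $A'$ comprise the pieces before $0.3N$, and $A''$ those between $0.35N$ and $0.65N$. Each receives a fraction $0.3+o(1)$ of the sample. They lie in different components for the first range and in the same component for the second.

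Consider the event that a procedure's majority labels on $A'$ and $A''$ agree. Its probabilities under the two mixtures differ by $o(1)$. Under one mixture, therefore, the two majority labels are in the wrong relation with probability at least $1/2-o(1)$. Then at least half of $A'$ or half of $A''$ is mislabeled, and $0.15>1/7$. ∎

## A.5 THE NECKLACE: LOWER BOUNDS IN (i) AND (ii)

In this section $c,C>0$ depend only on $d$. We choose $r_0>0$ small in terms of $d$, and then take $\theta>0$ sufficiently small.

### A.5.1 CONSTRUCTION

The discrete Hilbert curve gives, for every $N$, distinct points $z_1,\dots,z_N\in\mathbb Z^d$ with $|z_{i+1}-z_i|=1$ and $|z_i-z_j|\le C|i-j|^{1/d}$ (Gotsman & Lindenbaum, 1996). The beads are the spheres of radius $2$ centered at $(6z_i,0)\in\mathbb R^{d+1}$.

For two consecutive beads, let $z$ be the coordinate along the line through their centers, with the centers at $z=\pm3$. Let $\varrho$ be the distance from this line. Their neck is the pair of ellipsoids
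$$\varrho^2=\theta^2|z|(1-|z|),\qquad|z|\le1 .$$
It lies in the unit ball about its midpoint. Distinct beads are at least $2$ apart. Distinct necks are at least $3\sqrt2-2>2$ apart, and a neck is at least $3\sqrt5-3>2$ from any bead it does not touch.

Let $\nu$ be $\Theta$ times surface measure, with $\Theta$ chosen so that a neck has mass $1$. Then $\Theta\asymp\theta^{1-d}$, and $\Theta$ is continuous in $\theta$. On $[0,1]$, the axial mass density is proportional to
$$(z(1-z))^{(d-2)/2}\big(z(1-z)+\theta^2(1-2z)^2/4\big)^{1/2}.\tag{2}$$
So the part of an ellipsoid within axial distance $v$ of a tip has mass at most $Cv^{d/2}(\sqrt v+\theta)$.

### A.5.2 MASS AT THE SCALE OF A NECK

**Lemma A.4.** *For $x$ on a bead, count only the mass of that bead. For $x$ on a neck, count only the neck and its two beads. Then*
$$\nu(B(x,r))\ge r^d\quad(r_0\le r\le1),\qquad\nu(B(x,1+u))\ge1+c\Theta u^{d/2}\quad(0\le u\le1).$$

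*Proof.* On a bead the mass is at least $c\Theta r^d$ for $r\le2$, which suffices. So let $x$ lie on a neck, at axial coordinate $s\in[0,1]$.

*Radii $r=1+u$ with $-r_0\le u\le1$.* Put $p=u+s/2$. The distance $\delta$ from $x$ to the nearer bead is at most
$$\sqrt{(1-s)^2+\theta^2s(1-s)}\le1-s/2=r-p .$$
If $y_0$ is the nearest point of that bead, its other points satisfy $|x-y|^2=\delta^2+(1+\delta/2)|y-y_0|^2$. When $p>0$ we have $r^2-\delta^2\ge p/2$. So the bead contributes at least $c\Theta p_+^{d/2}$.

Now let $y$ lie on the neck, and put $v=1-|z(y)|$. For $\theta^2\le1/8$,
$$|x-y|^2\le(1+s-v)^2+2\theta^2(s+v)\le(1+2s-v/2)^2 .$$
Thus $y$ is missed by the ball only if $v<4s-2u$, and $4s-2u\le8p_++10u_-$. If $s\le4r_0$, the missed mass is at most
$$C(\sqrt{r_0}+\theta)(8p_++10u_-)^{d/2}\le p_+^{d/2}+u_- .$$
If $s>4r_0$, then $p\ge r_0$, and the missed mass is at most $1\le Cp^{d/2}$. In both cases,
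$$\nu(B(x,1+u))\ge1-u_-+(c\Theta-C)p_+^{d/2}.$$
For $u\le0$ this is at least $r\ge r^d$. For $u\ge0$, use $p\ge u$.

*Radii $r_0\le r\le1-r_0$.* Suppose the bound fails along a sequence $\theta\to0$, and pass to a subsequence on which $(s,r)$ converges. If $s+r>1$ in the limit, the bead's contribution tends to infinity. So $s+r\le1$.

By (2), the mass on each ellipsoid converges weakly to one half of the $\mathrm{Beta}(\frac{d+1}2,\frac{d+1}2)$ law on its axis. Let $G$ be the distribution function of this law. The ratio of $z^{d-1}$ to its density is strictly increasing, so $G(z)>z^d$ on $(0,1)$. If $s<r$, the limiting mass of the ball is
$$\tfrac12\big(G(r+s)+G(r-s)\big)>\tfrac12\big((r+s)^d+(r-s)^d\big)\ge r^d .$$
If $s\ge r$, symmetry and unimodality give at least $\frac12G(2r)\ge2^{d-1}r^d>r^d$. Both cases contradict the supposed failure. ∎

Put $a_0=1$ for $d=2$, and $a_0=1-C\Theta^{-2/(d-2)}$ for $d\ge3$. We have $(1+u)^d\le1+2^du$ on $[0,1]$. Moreover $c\Theta u^{d/2}\ge2^du$, except when $d\ge3$ and $u\le C\Theta^{-2/(d-2)}$. Lemma A.4 therefore gives mass at least $a_0r^d$ for $r_0\le r\le2$.

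### A.5.3 SMOOTHING AND THE REMAINING SCALES

Along a neck and the adjoining caps, $|z|\le2$, the surface has a profile $\varrho(z)$ that vanishes at $0,\pm1$. In an $\eta$-neighborhood of each zero, replace $\varrho$ by a smooth positive majorant that first decreases and then increases. As $\eta\to0$, the displacement and the altered mass tend to zero. Choose $\eta=\eta_N$ so that the total altered mass is $o(1/N)$.

This defines $\mathcal N_0$. To define $\mathcal N_j$, omit neck $j$ and leave the two corresponding poles round. Properties (C1) and (C2) hold with $g=2$ and any fixed $m>1$. We verify (C3).

*Lower bound for $r\le2r_0$.* Away from the necks the ball contains a round cap of mass at least $c\Theta r^d$. Otherwise, follow the smoothed profile from $x$ for arclength $r/2$. The ball meets each parallel sphere along this arc in $(d-1)$-volume at least $c\min\{\varrho,r\}^{d-1}$.

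If $\varrho$ reaches $r/10$ on the arc, it is at least $r/20$ on a subarc of length $r/20$. If not, the arc has at most two monotone pieces, so $z$ advances by at least $r/4$. Then, on an axial length of at least $r/8$, the distance from $z$ to $\{0,\pm1\}$ is at least $r/16$, and $\varrho\ge c\theta\sqrt r$. In either case the mass is at least
$$c\min\{\Theta r^d,\ r^{(d+1)/2}\}\ge r^d,$$
because $d\ge2$, $r_0$ is small and $\Theta$ is large.

*Lower bound for $r\ge2r_0$.* Up to radius $2$, the bound $a_0r^d$ survives smoothing with a factor $1-o(1)$. For $2\le r\le C$, the case $u=1$ of Lemma A.4 gives mass $c\Theta\ge r^d$. For $r\ge C$, the ball contains every piece of the component whose index is within $cr^d$ of that of $x$. It thus contains the whole component or has mass at least $c\Theta r^d\ge r^d$.

*Upper bound.* A ball of radius $r\le1$ meets boundedly many pieces. Each profile has boundedly many monotone arcs, so it has length $O(r)$ in a disc of radius $r$. Each parallel sphere meets the ball in volume $O(r^{d-1})$. A ball of radius $r\ge1$ meets $O(r^d)$ pieces. So every ball has mass at most $C\Theta r^d$.

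**Completing the proof.** For every small $\varepsilon>0$ we have a chain with parameters $((1-\varepsilon)a_0,\ C\Theta,\ 1+\varepsilon,\ 2)$. For large $\kappa$, choose $\theta$ so that $\Theta=c\kappa$ and $b/a<\kappa$. Lemma A.3 gives $\rho^{\rm nom}\ge2a_0^{1/d}$, which is the lower bound in (ii).

For (i), fix $u\in(0,1/2)$. By Lemma A.4, every ball of radius $1+2u$ centered on a smoothed component has mass at least $1+c\Theta u^{d/2}-o(1)$ in that component. If $\varepsilon$ is small in terms of $u$, its probability after the normalization in Lemma A.3 exceeds $(1+\varepsilon)\log n/n$. Lemma A.1(a) then gives $h\le(1+3u)s_n$ w.h.p. Since $\Delta\ge2s_n$, we obtain $\rho^{\rm fill}\ge2/(1+3u)$. Let $u\to0$. ∎

## A.6 THE FOLDED HELIX: LOWER BOUND IN (iii)

In this section $c,C>0$ are absolute and $d$ is large. Fix $M_0\in[1,d]$, and put
$$w=1/d,\quad L=d^{3d},\quad T=NL,\quad t_j=jL,\quad\lambda^2=2M_0^2-1,$$
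$$\langle t\rangle=\max\{w,|t|^{1/d}\},\qquad V^2=\frac{w^{2-2d}}{d-1}.$$

### A.6.1 THE CURVE

Fix a smooth $\varphi\ge0$ supported in $[0,1]$ with $\|\varphi\|_2=1$. Put $\phi(t)=1-\int\varphi(y)\varphi(y-t)\,dy$. This function is smooth and even, takes values in $[0,1]$, vanishes at $0$, and equals $1$ for $|t|\ge1$. For a constant $C_0$,
$$\phi(t)\ge c\min\{1,t^2\},\qquad\max\{\phi(t-t'),\,|\phi(t)-\phi(t')|^2\}\le\min\{1,C_0(t-t')^2\}.$$

In the Hilbert space $L^2([w,T^{1/d}]\times\mathbb R,\ r\,dr\,dy)$, define $X(t)(r,y)=\varphi(y-t/r^d)$. Then $|X(t)-X(t')|^2=\psi(t-t')$, where
$$\psi(t)=\int_w^{T^{1/d}}2r\,\phi(t/r^d)\,dr\ \le\ q(t):=\int_w^\infty2r\min\{1,C_0t^2r^{-2d}\}\,dr .$$
With $\alpha=\max\{w,(C_0t^2)^{1/(2d)}\}$, integration gives $q(t)\le\alpha^2-w^2+\alpha^2/(d-1)$. Consequently, for $|t|\le T$,
$$\langle t\rangle^2\le\psi(t)+w^2\le q(t)+w^2\le(1+C/d)\langle t\rangle^2,\tag{3}$$
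$$cV^2\min\{|t|,w^d\}^2\le\psi(t)\le q(t)\le CV^2t^2.\tag{4}$$

Put $\sigma^2=(1-w^2)/2$. The vectors $v_j=\sigma^{-1}X(t_j)\mathbf 1_{\{r\le1\}}$, $0\le j\le N$, are orthonormal. We have $X(t)\cdot v_j=\sigma-\gamma(t-t_j)$, where
$$\gamma(t)=\sigma^{-1}\int_w^1r\,\phi(t/r^d)\,dr\in[0,\sigma].$$
Here $\gamma(t)=\sigma$ for $|t|\ge1$, and Cauchy–Schwarz gives
$$|\gamma(t)-\gamma(t')|^2\le q(t-t')/2.\tag{5}$$

On $[t_j,t_{j+1}]$ set $f(t)=(-1)^j\min_k\gamma(t-t_k)$. This function is $C^1$ on $[0,T]$, since $\gamma(0)=\gamma'(0)=0$. The folded helix is
$$\Gamma(t)=\Big(X(t)-\sum_j(X(t)\cdot v_j)v_j,\ \lambda f(t)\Big).$$

**Lemma A.5.** *For $t,t'\in[0,T]$, the chord $\delta=|\Gamma(t)-\Gamma(t')|$ satisfies:*

- **(H1)** $\delta^2+w^2\ge(1-C/d)\langle t-t'\rangle^2$.
- **(H2)** *If $|t-t'|>L/2$, or no $t_j$ lies strictly between $t$ and $t'$, then $\delta^2+w^2\le(1+C/d)M_0^2\langle t-t'\rangle^2$.*
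- **(H3)** *$\delta\ge cV\min\{|t-t'|,w^d\}$, and $cV\le|\Gamma'|\le CM_0V$.*
- **(H4)** *If $t\le t_j-1$ and $t'\ge t_j+1$, then $\delta^2\ge(1-C/d)(4M_0^2-1)$.*

*Proof.* If $|t-t'|>L/2$, then $|\delta^2-\psi(t-t')|\le4d^2$, while $\langle t-t'\rangle^2\ge d^6/2$. The chord estimates then follow from (3) and (4).

Otherwise at most one $v_j$ contributes, and
$$\delta^2=\psi(t-t')-\big(|f(t)|-|f(t')|\big)^2+\lambda^2\big(f(t)-f(t')\big)^2\ge\psi(t-t').$$
This gives (H1) and the lower bounds in (H3). If no $t_j$ separates the two points, $f$ does not change sign between them. Then (5) gives
$$\delta^2\le q(t-t')+(\lambda^2-1)q(t-t')/2=M_0^2\,q(t-t').$$
This proves (H2) and, with (4), the upper bound on the speed. In (H4), the two values of $f$ are $\sigma$ and $-\sigma$. Hence $\delta^2\ge1-w^2+4\lambda^2\sigma^2=(1-w^2)(4M_0^2-1)$. ∎

By (H3), $\Gamma$ is bi-Lipschitz on $[0,T]$. Approximate $\Gamma'$ uniformly by a polynomial with values in a finite-dimensional subspace, and integrate. We can do this so that all chords and speeds change by a factor within $\min\{1/d,1/N\}$ of $1$. We may thus assume that $\Gamma$ is smooth, lies in a Euclidean space, and still satisfies (H1)–(H4).

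### A.6.2 THICKENING TO A CLOSED MANIFOLD

Let $F=\{uu^\top/\sqrt2:u\in S^{d-1}\}$, with the Frobenius distance. This is a smooth connected closed $(d-1)$-manifold. The distance $\xi$ from a given point to a uniform point has $\xi^2\sim\mathrm{Beta}(\frac{d-1}2,\frac12)$. The density of $\xi$ is $y^{d-2}$ times an increasing function that is at least $1$. Hence
$$y^{d-1}/d\le\Pr(\xi\le y)\le y^{d-1}\qquad(0\le y\le1).\tag{6}$$

For an interval $I$, take a smooth convex closed curve $O_I\subset I\times[-\eta,\eta]$ that projects onto $I$. Let it coincide with the lines $z=\pm\eta$ except within $\eta$ of the ends. We take $\eta\le w^d$ as small as needed, depending on $d$ and $N$. Define
$$\mathcal K_I=\{(\Gamma(t),Vz,we):(t,z)\in O_I,\ e\in F\},$$
$$\mathcal N_0=\mathcal K_{[1,T-1]},\qquad\mathcal N_j=\mathcal K_{[1,t_j-1]}\cup\mathcal K_{[t_j+1,T-1]},\qquad U_j=\{|t-t_j|<1\}.$$

Let $\nu$ be surface measure divided by $V\operatorname{vol}(wF)$. Let $\nu^\circ$ be planar arclength on $O_I$ times the uniform probability on $F$. By (H3), $c\,\nu^\circ\le\nu\le Cd\,\nu^\circ$.

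Before the approximation, the speed of $\Gamma$ is $L$-periodic and converges as $N\to\infty$. So (C1) holds with $m=Cd$. By (H4), (C2) holds with $g^2=(1-C/d)(4M_0^2-1)$. It remains to estimate the mass of a ball of radius $r$ centered at a point with parameter $t$.

*Upper bound for $r\ge w/d$.* A point of the ball has $\delta^2+w^2\xi^2\le r^2$. By (H1),
$$\max\{|t-t'|,w^d\}\le C\big(r^2+w^2(1-\xi^2)\big)^{d/2}.$$
The right side decreases in $\xi$. So (6) bounds the $\nu^\circ$-mass by
$$Cd\int_0^{\min\{1,r/w\}}y^{d-2}\big(r^2+w^2(1-y^2)\big)^{d/2}\,dy .$$
On this range $(1-y^2)(w^2y^2-r^2)\le0$, which is equivalent to $y^2(r^2+w^2(1-y^2))\le r^2$. The mass is therefore at most $Cd\,r^{d-2}(r^2+w^2)\le Cd^3r^d$.

*Upper bound for $r<w/d$.* For large $d$ we have $r<cVw^d$. By (H3), the coordinates $(t',z')$ lie in a square of side $Cr/V$. Since $O_I$ is convex, the mass is at most $C(r/V)(r/w)^{d-1}\le C\sqrt d\,r^d$.

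For the lower bounds put $M_1=(1+C_1/d)M_0$. Choose the absolute constant $C_1\ge2$ so that, whenever (H2) applies, the full distance between points with parameters $t,t'$ is at most $M_1\langle t-t'\rangle$. Note that $M_1^d\le CM_0^d$.

*Lower bound for $r\ge M_1w$.* Put $\tau=(r/M_1)^d$. The ball contains all points with $|t-t'|\le\tau$ to which (H2) applies.

- If $\tau\le2L$, those in the same interval $[t_j,t_{j+1}]$ have mass at least $\tau/3$.
- If $2L<\tau<|I|$, those with $|t-t'|>L/2$ have mass at least $\tau/2$.
- If $\tau\ge|I|$, the ball contains all of $\mathcal K_I$. Indeed, passing through one $t_j$ shows that the remaining points are within $2M_1L^{1/d}$, and this is at most $r$ for large $N$.

*Lower bound for $r<M_1w$.* Take $\xi\le r/(M_1w)$, and an arc of $O_I$ of length $cr/(dM_0V)$ starting at the center's coordinates. By (H3), these points are within $r/M_1+r/d\le r$ of the center. By (6), their mass is at least
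$$\frac{cr}{dM_0V}\cdot\frac1d\Big(\frac r{M_1w}\Big)^{d-1}\ge c\,d^{-2}(r/M_0)^d .$$

**Completing the proof.** Property (C3) holds with $a=c\,d^{-2}M_0^{-d}$ and $b=Cd^4$. So $b/a<d^7M_0^d$ for large $d$. Given $\kappa\ge d^7$, take $M_0=\min\{d,(\kappa/d^7)^{1/d}\}$. Then $b/a<\kappa$ and $M_0^{-2}\le M^{-2}+C\log d/d$. Lemma A.3 yields
$$\rho^{\rm nom}\ge g\,(a/m)^{1/d}\ge\Big(1-C\frac{\log d}d\Big)\sqrt{4-M_0^{-2}}\ge\sqrt{4-M^{-2}}-C\frac{\log d}d .$$
If also $\kappa\le e^{o(d)}$, then $M\to1$, and $\rho^{\rm nom}\le\rho^{\rm fill}\le M\beta$ shows that both thresholds tend to $\sqrt3$. This completes the proof of Theorem 3.2. ∎
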